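# Building Load Control with Compressor Cycling: Horizon-Free Rounding and a Sharp Factor of Three for Lockout Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plans for absorbing solar generation with air conditioners are often computed as if each compressor could run at any fraction of its rating. Real compressors are ON or OFF, wear with every switch, and must hold each mode for a lockout time of $\tau$ periods. We study when fractional plans can be executed by a fleet with first-order linear thermal dynamics.

Suppose that a plan satisfies the standard minimum up/down inequalities with $3\tau-1$ in place of $\tau$. We show that, for any heterogeneous fleet, it can be rounded offline with errors that depend on neither the fleet size nor the horizon. For any integer $M\ge6\tau$, each unit's cumulative run time stays within $O(M)$ periods of the plan. The total load stays within $O(\log^4M)$ times the largest rating in every period. The switching cost is at most $7/6$ times that of the plan, plus the cost of $O(1)$ switches per $M$ periods of planned run time. For identical units and an integer target, the load is matched exactly.

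The factor three is sharp. With $3\tau-3$ in place of $3\tau-1$ and $\tau\ge2$, the run-time and load errors cannot both be bounded, even for identical units. For distributionally robust chance-constrained load control, the rounding gives a linear programming approximation of the least switching cost. It allows bounded comfort and load violations and is measured against the optimum under the longer lockouts.

## 1. Introduction

Buildings store heat, so a fleet of heating, ventilation, and air conditioning (HVAC) units can shift consumption toward the hours of high photovoltaic (PV) output. Operators describe such a fleet as a virtual battery and plan with continuous power levels. An actual compressor has two modes. Each switch wears it, and a lockout timer forbids a second switch soon after the first. A plan is useful only if ON/OFF schedules that respect these limits can deliver it.

Zhang and Dong (2021) schedule such a fleet with a distributionally robust chance-constrained (DRCC) model. Their objective has a term for switching cycles, but that term counts ON periods rather than switches. They also solve one period at a time, because the multi-period integer program is difficult. Cycling links the periods, so it is not captured in this way. We ask which multi-period plans real compressors can execute, with how many switches, and with what error.

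### 1.1. Relevant Literature

Hao et al. (2015) derive battery models for thermostatic loads with continuous power, and dispatch the units with a priority list. Sanandaji et al. (2013) add lockouts. Coffman et al. (2019) derive aggregate temperature and cycling constraints that are necessary for tracking a signal, and Coffman et al. (2021) coordinate large populations through a Markov model. We are not aware of a theorem stating when aggregate conditions of this type are sufficient for a finite fleet.

In unit commitment, Rajan and Takriti (2005) describe the convex hull of schedules with minimum up and down times. Knueven et al. (2018) show that identical generators can then be aggregated exactly. These decompositions do not control the cumulative run time of each unit, which is what determines a room's temperature.

Another line of work rounds fractional controls. Sum-up rounding bounds cumulative errors (Sager et al. 2012), also under dwell times (Zeile et al. 2021), and error diffusion does so for energy resources (Bernstein et al. 2016). When such methods are applied unit by unit, the instantaneous load error can grow with the fleet. Lagrangian methods (Bertsekas et al. 1983, Vujanic et al. 2016) use a stronger relaxation and preserve all local constraints, but their bound on the load error grows with the horizon.

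Our proofs borrow rounding by repeated halving (Lovász et al. 1986), differencing (Karmarkar and Karp 1982), pigeonhole partial coloring (Beck 1981), and the theorem of Beck and Fiala (1981).

### 1.2. Summary of Main Contributions

1. We round any plan made with lockouts $3\tau-1$ to schedules with lockouts $\tau$, controlling temperatures, load and switching cost together (Theorem 1). Ratings, thermal parameters, costs and lockouts may all differ across units. The errors are independent of the fleet size and the horizon.
2. For identical units and integer targets, we remove the load error entirely (Theorem 2).
3. We prove that planning with $3\tau-3$ or less does not suffice (Theorem 3). In particular, for $\tau\ge2$ the usual necessary conditions are not sufficient, whatever comfort margin is fixed independently of the thermal time constant.

The results have three limitations. The rounding is offline. The single value $3\tau-2$ is left undecided for $\tau\ge2$. The constants are not optimized, and they are too large to certify the ten-minute instances of Zhang and Dong (2021).

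Section 2 states the model. Sections 3 and 4 treat heterogeneous and identical fleets. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Model Formulation

### 2.1. Multi-Period DRCC Formulation

There are $N$ units and $T$ periods. Unit $i$ has rating $P_i>0$, mode $u_{t,i}\in\{0,1\}$, and temperature
$$x_{t,i}=A_ix_{t-1,i}+B_iu_{t,i}+v_{t,i},\qquad 0\le A_i\le1. \tag{1}$$
The initial temperatures and the disturbances $v_{t,i}$ are given. Write $P_{\max}=\max_iP_i$.

For any sequence $u$, let $S(u)=\sum_{t=2}^T|u_t-u_{t-1}|$. For a binary schedule this is the number of switches. A *run* is a maximal interval on which the schedule is constant. A schedule has *lockout* $\tau$ if every run containing neither period $1$ nor period $T$ has at least $\tau$ periods. Thus $\tau=1$ imposes nothing.

Given switching costs $c_i\ge0$ and running costs $\pi_i\in\mathbb R^T$, the problem is
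$$
\begin{aligned}
\min\ \ &\sum_i\big[c_iS(u_i)+\pi_i^\top u_i\big]\\
\text{s.t.}\ \ &\inf_{\mathbb P\in\mathcal D_t}\mathbb P\Big(\sum_iP_iu_{t,i}\ge\xi_t\Big)\ge1-\alpha_t\quad\text{for all }t,\\
&(1),\qquad x_i^{\min}\le x_{t,i}\le x_i^{\max}\quad\text{for all }t,i,\\
&u_i\in\{0,1\}^T\text{ has lockout }\tau_i\quad\text{for all }i.
\end{aligned}\tag{2}
$$
Here $\xi_t$ is the PV output and $\mathcal D_t$ is any ambiguity set, such as a moment set or a Wasserstein ball. The map $y\mapsto\inf_{\mathbb P}\mathbb P(\xi_t\le y)$ is nondecreasing and upper semicontinuous. Each chance constraint is therefore a threshold constraint $\sum_iP_iu_{t,i}\ge y_t(\alpha_t)$. We take these thresholds as input.

### 2.2. Linear Relaxation

Let $\mathcal R_L$ be the set of $\bar u\in[0,1]^T$ such that, for every $t$,
$$\sum_{s=\max\{2,t-L+1\}}^{t}(\bar u_s-\bar u_{s-1})^+\le\bar u_t,\qquad
\sum_{s=\max\{2,t-L+1\}}^{t}(\bar u_{s-1}-\bar u_s)^+\le1-\bar u_t. \tag{3}$$
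These are the inequalities of Rajan and Takriti (2005). The set $\mathcal R_L$ is a polytope with a compact linear formulation, and it contains every binary schedule with lockout $L$.

A *plan* is a collection of fractional schedules $\bar u_i$, with temperatures $\bar x_i$ given by (1). For identical units, averaging (1), the comfort band and (3) with $L=\tau$ gives the virtual battery with cycling constraints.

We compare binary schedules with a plan through the *run-time errors* and the *load error*,
$$E_i=\max_t\Big|\sum_{s\le t}(u_{s,i}-\bar u_{s,i})\Big|,\qquad
\Delta=\max_t\Big|\sum_iP_i(u_{t,i}-\bar u_{t,i})\Big|.$$
Let $e_t=\sum_{s\le t}(u_{s,i}-\bar u_{s,i})$. Summation by parts gives
$$x_{t,i}-\bar x_{t,i}=B_i\Big[e_t-(1-A_i)\sum_{s<t}A_i^{t-1-s}e_s\Big],$$
and hence
$$|x_{t,i}-\bar x_{t,i}|\le2|B_i|E_i. \tag{4}$$

Finally, define the *planning lockout* by $L(1)=1$ and $L(\tau)=3\tau-1$ for $\tau\ge2$.

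## 3. Rounding for Heterogeneous Fleets

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\ge6$ and $M_i\ge6\tau_i$ be integers, and put $M=\max_iM_i$. For any plan with $\bar u_i\in\mathcal R_{L(\tau_i)}$ for all $i$, there are binary schedules $u_i$ with lockouts $\tau_i$ such that*

1. *$E_i\le36M_i$ for every $i$;*
2. *$\Delta\le CKP_{\max}\log^4M$;*
3. *the cost satisfies*
$$\sum_i\big[c_iS(u_i)+\pi_i^\top u_i\big]\le\sum_i\Big[c_i\Big(1+\frac1K\Big)S(\bar u_i)+\frac{24c_i}{M_i}\sum_t\bar u_{t,i}+\pi_i^\top\bar u_i\Big]. \tag{5}$$

*The schedules can be computed in time polynomial in $M$ and the input length.*

The middle term in (5) counts ON periods, like the switching term of Zhang and Dong (2021). The theorem shows that adding the total variation of the plan to such a term gives a convex bound on the true switching cost.

The proof writes each $\bar u_i$ as an average of binary schedules. It then repeatedly pairs the schedules, splices each pair, and keeps one member.

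### 3.1. Tracks and Cuts

We first need an explicit form of the known decomposition of $\mathcal R_L$. For $\bar u\in\mathcal R_L$, put
$$U_t=\bar u_1+\sum_{s=2}^t(\bar u_s-\bar u_{s-1})^+,\qquad V_t=U_t-\bar u_t.$$
Both sequences are nondecreasing. The *track* with *phase* $\theta\in[0,1)$ is the schedule $w^\theta$ with $w_t^\theta=1$ if and only if $[V_t,U_t)$ meets $\theta+\mathbb Z$. In every period, the phases that are ON form an arc of the circle $\mathbb R/\mathbb Z$.

**Lemma 1.** *Every track has lockout $L$. Moreover, $\int_0^1w^\theta d\theta=\bar u$ and $\int_0^1S(w^\theta)d\theta\le S(\bar u)$. Between periods $t<t'$, a track switches at most $2+\sum_{s=t+1}^{t'}|\bar u_s-\bar u_{s-1}|$ times.*

*Proof.* If the track turns ON at $t$, some $y\in\theta+\mathbb Z$ lies in $[U_{t-1},U_t)$. For $t\le t'<t+L$, the first inequality in (3) gives $V_{t'}\le U_{t-1}$. Hence $y\in[V_{t'},U_{t'})$, and the track is still ON.

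The track is OFF at $t$ exactly when $[U_t,V_t+1)$ meets $\theta+\mathbb Z$. If it turns OFF at $t$, some $y\in\theta+\mathbb Z$ lies in $[V_{t-1}+1,V_t+1)$. For $t\le t'<t+L$, the second inequality gives $U_{t'}\le V_{t-1}+1$, so the track is still OFF.

The other claims follow because a half-open interval of length $a$ contains at most $a+1$ points of $\theta+\mathbb Z$, and $a$ points on average. ∎

To *cut* two schedules at $t$ is to exchange their values in all periods after $t$. The next lemma is the source of the factor three.

**Lemma 2.** *Let $w,w'$ have lockout $\tau$. Suppose that on an interval $W$ of $6\tau$ periods, each coincides with a schedule of lockout $L(\tau)$. Then some cut at a period of $W$ produces two schedules with lockout $\tau$ and increases their total number of switches by at most*
$$\min\Big\{2,\ \frac2\tau\sum_{t\in W}(w_t+w'_t)\Big\}.$$
*The cut depends only on the unordered pair of restrictions to $W$.*

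*Proof.* A cut at $t$ adds at most $2|w_t-w'_t|$ switches. For $\tau=1$, any cut in $W$ therefore works. Let $\tau\ge2$, and divide $W$ into maximal *pieces* on which both schedules are constant.

Suppose that the schedules agree on a piece of length at least $\tau$. Cut at its last period. No switch is added. In either new schedule, the run containing that period contains the piece, and every other run is a run of $w$ or $w'$.

Suppose instead that they disagree on a piece of length at least $2\tau$. Cut at its $\tau$th period. The runs on both sides of the cut have length at least $\tau$, and every other run is a run of $w$ or $w'$. Two switches are added, and $\sum_{t\in W}(w_t+w'_t)\ge2\tau$.

If neither case occurs, every piece has at most $2\tau-1$ periods, so there are at least four pieces. Consider the second and third. Each is shorter than $3\tau-1$, so neither schedule switches at both of its ends. Thus one schedule switches at the two outer boundaries, and the other alone switches at the middle boundary.

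The two pieces together form a run, which has at least $3\tau-1$ periods. But the schedules agree on one of the pieces, so the total length is at most $(\tau-1)+(2\tau-1)$. This is a contradiction. ∎

By the last sentence of the lemma, any selection of cuts from disjoint intervals can be made one after another.

### 3.2. Two Balancing Lemmas

The first lemma ties signs into small bundles. Afterwards the bundles can be flipped freely without losing control of partial sums.

**Lemma 3.** *Let $f_1,\dots,f_n$ be integers with $|f_r|\le R$, where $R$ is a positive integer, and put $m=\lceil\log_2(R+2)\rceil$. There are signs $\epsilon_r$ and a partition of the indices into bundles of size at most $2m^2$ such that*
$$\sum_{\text{bundles }G}\Big|\sum_{r\in G,\ r\le s}\epsilon_rf_r\Big|\le3R\qquad\text{for every }s.$$
*They can be found in time polynomial in $n$ and $R$.*

*Proof.* See Appendix A. ∎

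**Lemma 4.** *Suppose that each of finitely many functions $F_G$ is a sum of at most $s$ terms $p\mathbf 1_I$, where $|p|\le P_{\max}$ and $I$ is an interval of at most $M$ periods. One can find, in polynomial time, signs $\sigma_G$ with*
$$\Big|\sum_G\sigma_GF_G(t)\Big|\le4s(1+\log_2M)^2P_{\max}\qquad\text{for all }t.$$

*Proof.* The theorem of Beck and Fiala (1981) states that vectors of $\ell_1$ norm at most $a$ can be signed, in polynomial time, so that their sum has $\ell_\infty$ norm at most $2a$.

Put $h=1+\lfloor\log_2M\rfloor$. Each $I$ is a disjoint union of at most $2h$ dyadic intervals of length at most $M$. So $F_G$ has a coefficient vector, indexed by these dyadic intervals, of $\ell_1$ norm at most $2hsP_{\max}$. Apply the theorem to these vectors, and note that each period lies in $h$ of the dyadic intervals. ∎

### 3.3. Proof of Theorem 1

**Step 1: Blocks and levels.** Fix a unit and drop its index, except on $M_i$. The *mass* of a set of periods is the sum of $|\bar u_t-\bar u_{t-1}|$ over its periods $t\ge2$. Scan the horizon, and close a *block* as soon as it has $M_i$ periods or mass exceeding $K$. The last block may remain unclosed, and we never cut in it.

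Every block has mass at most $K+1$. By (3), any $L(\tau)$ consecutive periods have mass at most $1$. Every closed block therefore has at least $6\tau$ periods.

Give each closed block $b$ an interval $W_b\subseteq b$ of $6\tau$ periods and an affine function $\beta_b$, as follows.

- If $b$ has $M_i$ periods, it contains at least $M_i/(12\tau)$ disjoint candidate intervals. Choose one that minimizes $\sum_{t\in W_b}\bar u_t$, and put $\beta_b(w)=\frac2\tau\sum_{t\in W_b}w_t$.
- Otherwise $b$ has mass exceeding $K$. Choose $W_b$ arbitrarily and put $\beta_b(w)=1$.

Then
$$\sum_b\beta_b(\bar u)\le\frac{S(\bar u)}K+\frac{24}{M_i}\sum_t\bar u_t. \tag{6}$$

Number the blocks $1,2,\dots$. For $r\ge1$, block $b$ has *level* $2r-1$ if $b\equiv2^{r-1}$, and level $2r$ if $b\equiv3\cdot2^{r-1}$, modulo $2^{r+1}$. Every block has exactly one level. Level $j$ is a residue class modulo $g_j$, where
$$g_j=2^{\lceil j/2\rceil+1},\qquad\sum_{j\ge1}2^{-j}g_j=6. \tag{7}$$

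**Step 2: The families.** Let $J=\lceil\log_2(NT)\rceil$. At stage $j=J,J-1,\dots,0$, each unit has $2^j$ schedules, indexed by $p=0,\dots,2^j-1$, with three properties.

- (a) Each schedule has lockout $\tau$.
- (b) In each period, schedule $p$ copies a track whose phase lies in $[p2^{-j},(p+1)2^{-j})$.
- (c) Its phase changes at most once per block, and never in a block of level at most $j$. A change between $t$ and $t+1$ belongs to the block containing $t$.

Let $\bar u^{(j)}$ be their average. Define
$$\Phi_j(w)=\pi^\top w+c\Big[S(w)+\sum_{b\text{ closed, of level}\le j}\beta_b(w)\Big].$$

At stage $J$, take the tracks with phases $(p+\omega)2^{-J}$. By Lemma 1 and (6), some $\omega\in[0,1)$ makes the average of $\Phi_J$ at most this unit's term on the right of (5). Only $O(T)$ values of $\omega$ need to be examined. Also $|\bar u^{(J)}_t-\bar u_t|\le2^{-J}$. This stage therefore contributes at most $1$ to each run-time error and at most $P_{\max}$ to the load error.

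**Step 3: Halving.** At stage $j\ge1$, pair schedules $2p$ and $2p+1$, and let $d_p$ be their difference. The ON phases form an arc, so (b) gives
$$\sum_p|d_p(t)|\le2\qquad\text{for every }t. \tag{8}$$

By (c) and Lemma 2, each pair has a cut in $W_b$ for every closed block $b$ of level $j$. These cuts divide the horizon into segments $I_{1,p},I_{2,p},\dots$. Each segment meets at most $g_j+1$ blocks, so its length is at most $R_j=(g_j+1)M_i$.

Give each segment a sign, and let $\sigma_p(t)$ be the sign in force at $t$. Keep the schedule that follows the first member of the pair on positive segments and the second member on negative segments. The kept schedules satisfy (a)–(c) for stage $j-1$, and
$$\bar u_t^{(j-1)}-\bar u_t^{(j)}=2^{-j}\sum_p\sigma_p(t)d_p(t). \tag{9}$$

To choose the signs, apply Lemma 3 to the integers $f_{r,p}=\sum_{t\in I_{r,p}}d_p(t)$, ordered first by $r$ and then by $p$. Do this separately for each unit. A segment in bundle $G$ receives the sign $\sigma_G\epsilon_{r,p}$, where the $\sigma_G$ are still free.

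**Step 4: Run-time error.** Fix $t$, and let $r$ be the number of closed level-$j$ blocks that have ended by $t$. Consider $\sum_{s\le t}\sum_p\sigma_p(s)d_p(s)$.

By Lemma 3, the first $r$ segments of all pairs together contribute at most $3R_j$ in absolute value, whatever the $\sigma_G$ are. The remaining terms involve at most $R_j$ periods, so by (8) they contribute at most $2R_j$. Summing (9) over the stages and using (7),
$$E_i\le1+\sum_{j\ge1}2^{-j}\cdot5(g_j+1)M_i=1+35M_i\le36M_i.$$

**Step 5: Load error.** By (c) and Lemma 1, a schedule switches at most $(K+1)+2+2+1=K+6$ times inside a block. So $d_p$ has at most $2K+13$ constant pieces per block. For a bundle $G$ of unit $i$, put
$$F_G=P_i\sum_{(r,p)\in G}\epsilon_{r,p}\,d_p\mathbf 1_{I_{r,p}}.$$
The bundle has $O((j+\log M)^2)$ segments. Hence $F_G$ is a sum of $O(Kg_j(j+\log M)^2)$ terms of the form required in Lemma 4.

Choose the $\sigma_G$ by applying that lemma to the bundles of all units together. By (9),
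$$\Delta\le P_{\max}+O(KP_{\max}\log^2M)\sum_{j\ge1}2^{-j}g_j(j+\log M)^2=O(KP_{\max}\log^4M).$$

**Step 6: Cost.** Cuts preserve the sum $w+w'$ of a pair. A cut in block $b$ adds at most $\beta_b(w)+\beta_b(w')$ switches. Therefore
$$\Phi_{j-1}(\text{kept})+\Phi_{j-1}(\text{discarded})\le\Phi_j(w)+\Phi_j(w').$$
Reversing every sign for every unit exchanges the kept and discarded schedules, and it leaves Steps 4 and 5 valid. For one of these two choices, the sum over units of the average of $\Phi$ does not increase. We make that choice at every stage.

At stage $0$ each unit has a single schedule, and $\Phi_0$ is its cost. This proves (5). All steps take polynomial time because $2^J\le2NT$. ∎

### 3.4. Consequences for the DRCC Model

**Corollary 1.** *Take $K=6$ and integers $M_i\ge6\tau_i$, and let $\Delta^*=6CP_{\max}\log^4M$.*

*(i) Suppose that a plan with $\bar u_i\in\mathcal R_{L(\tau_i)}$ stays at least $72M_i|B_i|$ inside each comfort band and has load at least $y_t(\alpha_t)+\Delta^*$ in each period. Then its rounding is feasible for (2) and satisfies (5).*

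*(ii) Let $\pi=0$. Suppose that (2) is feasible with lockouts $L(\tau_i)$ and has optimal value $\mathrm{OPT}$. Suppose also that comfort prevents unit $i$ from staying ON for more than $D_i$ consecutive periods, and that $M_i\ge\varepsilon D_i$ for some $\varepsilon>0$. Then rounding the solution of one linear program gives schedules with lockouts $\tau_i$ and cost at most*
$$\Big(\frac76+\frac{12}\varepsilon\Big)\mathrm{OPT}+\frac{24}\varepsilon\sum_ic_i.$$
*They violate the comfort bands by at most $72M_i|B_i|$ and the load thresholds by at most $\Delta^*$.*

*Proof.* Part (i) follows from Theorem 1 and (4). For (ii), minimize the right side of (5) subject to (1), the comfort bands, the thresholds and $\bar u_i\in\mathcal R_{L(\tau_i)}$. An optimal binary solution is feasible for this program. Its $i$th schedule has at most $S(u_i)/2+1$ ON runs, so $\sum_tu_{t,i}\le D_i(S(u_i)/2+1)$. Substituting into (5) gives the bound. ∎

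**Remark 1.** Part (i) holds for any risk levels $\alpha_t$. It therefore also covers the risk-adjustable model, in which the $\alpha_t$ are optimized together with the plan.

**Remark 2.** Longer planning lockouts retain a fixed fraction of the true flexibility. Let $u$ have lockout $\tau$, let $\rho\in(0,1)$, and put $\mu=\min\{\rho,1-\rho\}$. Any $3\tau$ consecutive periods ending at $t$ contain at most three switches. They thus contain at most $1+u_t$ starts and at most $2-u_t$ stops. It follows that $\rho+\frac{\mu}{1+\mu}(u-\rho)\in\mathcal R_{3\tau}$. For $\rho=1/2$, one third of the deviation is retained.

## 4. Exact Disaggregation for Identical Units

For identical units, a target is a number $k_t\in\{0,\dots,N\}$ of units to run in each period. The associated plan is $\bar u_i=k/N$.

**Theorem 2.** *Let $k/N\in\mathcal R_{L(\tau)}$, and let $M\ge6\tau$ be an integer. There are binary schedules with lockout $\tau$ such that*
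$$\sum_iu_{t,i}=k_t\ \text{ for all }t,\qquad E_i\le192M\ \text{ for all }i,\qquad\sum_iS(u_i)\le S(k)+\frac{24}M\sum_tk_t.$$

*Proof.* See Appendix B. ∎

Thus, for identical buildings with a common initial temperature, every integer target of the virtual battery can be delivered exactly once the lockout is lengthened to $L(\tau)$ and a comfort margin of $384M|B|$ is reserved.

**Remark 3.** Both terms in the switching bound are needed. Exact tracking takes at least $S(k)$ switches. For a constant target $0<k_t\le N/2$, run-time errors of at most $E$ limit ON runs to $4E$ periods. Over a long horizon this forces $\Omega(\sum_tk_t/E)$ switches.

## 5. Lower Bounds

### 5.1. Sharpness of the Factor Three

**Theorem 3.** *Let $\tau\ge2$ and $\tau\le L\le3\tau-3$. Let $q\ge1$ be an integer, let $\Delta\ge0$, and let $N>38q\Delta$ be even. There is an integer target $k$ on at most $7q\tau$ periods, with $k/N\in\mathcal R_L$, that has the following property. Any $N$ schedules with lockout $\tau$ and $|\sum_iu_{t,i}-k_t|\le\Delta$ for all $t$ satisfy*
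$$\max_iE_i\ge\frac q2\,(3\tau-2-L).$$

*Proof.* The target repeats the following cycle $q$ times and ends with one more copy of part 1.

| Part | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Length | $\tau-1$ | $2\tau-1$ | $\tau-1$ | $L-\tau+1$ |
| $k_t$ | $N$ | $N/2$ | $0$ | $N/2$ |

Let $w$ be ON exactly in parts 1 and 2, and let $w'$ be ON exactly in parts 4 and 1. Their interior runs have length $L$ or $3\tau-2$. Hence $k/N=(w+w')/2\in\mathcal R_L$.

Call a unit *wrong* in an odd part if it is ever OFF in that part 1, or ever ON in that part 3. An odd part is shorter than $\tau$, so such a unit is wrong in its first or last period. At most $2\Delta$ units are therefore wrong in each odd part.

Now consider an even part. All but at most $4\Delta$ units are wrong in neither neighboring part. Each of these switches an odd number of times between the two neighbors. Three switches would enclose two runs, of total length at least $2\tau$, inside the even part. This is impossible, so each switches exactly once, and all switch in the same direction.

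The number of these units that are not constant on the even part equals the absolute change in their ON count between its first and last periods. This change is at most $2\Delta+4\Delta$.

Call a unit *regular* if it is never wrong and is constant on every even part. At most $(2q+1)2\Delta+12q\Delta\le18q\Delta$ units are not regular. At least $N/2-\Delta>18q\Delta$ units are ON when the first part 2 begins, so one of them is regular.

This unit must be OFF in the next part 4, since otherwise it has an OFF run of length $\tau-1$. It must then be ON in the next part 2, since otherwise it has an ON run of length $\tau-1$. By induction it follows $w$. Its run-time error grows by $\frac12[(2\tau-1)-(L-\tau+1)]$ in every cycle. ∎

To see the effect on comfort, start all rooms at the set-point, and choose the disturbance so that $\bar u=1/2$ maintains it. The planned temperature then stays within $(\tau-1)|B|$ of the set-point. As $A\uparrow1$, the final temperature error of the unit that follows $w$ tends to $|B|q(3\tau-2-L)/2$, which is unbounded in $q$.

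For the usual choice $L=\tau$, this unit runs for a fraction $(3\tau-2)/(4\tau-2)$ of each cycle, while the plan assigns it one half.

### 5.2. Time Scales and Single-Period Control

The dependence on $M$ in the load error of Theorem 1 cannot be removed.

**Proposition 1.** *Fix an integer $a\ge1$. For arbitrarily large $M$, there are fleets with $P_i=1$ and $M_i=6\tau_i$ such that every rounding of $\bar u_i\equiv1/2$ with lockouts $\tau_i$ and $E_i\le aM_i$ has*
$$\Delta\ge\frac{\log(M/6)}{2\log(73a)}.$$

Lockouts also decide whether exact tracking can be done one period at a time. Call a rule *causal* if it chooses the modes at $t$ from $k_1,\dots,k_t$ alone.

**Proposition 2.** *Consider identical units and exact tracking.*

*(i) If $\tau=1$, then for every integer $M\ge1$ a causal priority rule achieves $E_i\le M$ and $\sum_iS(u_i)\le3S(k)+\frac2M\sum_tk_t$.*

*(ii) If $\tau\ge2$, $N=2$ and $T\ge2E+2$, then no deterministic causal rule tracks every integer target with $k/2\in\mathcal R_L$ while keeping lockout $\tau$ and $E_i\le E$. This holds for every $L$.*

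*Proofs.* See Appendix C. ∎

## 6. Conclusions

We showed that fractional plans made with lockouts $3\tau-1$ can be executed by ON/OFF compressors with lockouts $\tau$. The errors do not grow with the fleet or the horizon, and the switching cost is bounded by a convex function of the plan. No smaller factor than three works for all lockout times.

Three questions remain open: the borderline value $3\tau-2$, the gap between $\log M$ and $\log^4M$ in the load error, and whether the constants can be made small enough for present-day equipment.

## Appendix A. Proof of Lemma 3

Process the indices in order, keeping those seen so far in groups. The signs within a group are fixed up to a common reversal. The *value* of a group is the absolute value of its signed sum. A group is *large* if its value exceeds $R/m$, *small* if its value lies in $(0,R/m]$, and *finished* if its value is zero. A large group has class $a\ge0$ if its value lies in $(R2^{-a-1},R2^{-a}]$.

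Each new index starts as a singleton. Then apply the following operations for as long as possible.

1. If two large groups have the same class $a$, merge them so that their sums have opposite signs. The new value is less than $R2^{-a-1}$.
2. If there are $m$ small groups, the $2^m>R+1$ subset sums of their values are integers in $[0,R]$, so two coincide. Merge the groups in the symmetric difference of these two subsets, with opposite signs on the two sides. The result is finished.

By induction, a large group of class $a$ has at most $2^a$ members, and $2^a<m$. A group created by the first operation therefore has fewer than $2m$ members. A group created by the second has at most $2m^2$.

After index $s$ is processed, there is at most one large group in each class, and there are fewer than $m$ small groups. The values thus sum to at most $2R+R$.

Take the final groups as the bundles. Later operations only merge and reverse whole groups, so the triangle inequality gives the bound for every $s$. Each operation takes polynomial time, since $2^m\le2(R+2)$. ∎

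## Appendix B. Proof of Theorem 2

Use blocks of $M$ periods, with the intervals $W_b$ and the levels of Section 3.3. Start from the $N$ tracks of $k/N$ with phases $0,1/N,\dots,(N-1)/N$. Since $U_t$ and $V_t$ are multiples of $1/N$, these tracks sum to $k$ and have at most $S(k)$ switches in total.

Call a cyclically ordered family of $n$ schedules *admissible* if the following hold.

- Each schedule has lockout $\tau$.
- In every period, the members that are ON form a cyclic interval.
- On each block of level at most $\lceil\log_2n\rceil$, each member coincides with a single track.

The initial family is admissible. We split an admissible family $w^0,\dots,w^{n-1}$ with $n\ge2$ into admissible families of sizes $n_1=\lfloor n/2\rfloor$ and $n-n_1$. Let $j=\lceil\log_2n\rceil$ and $z_t=\sum_pw^p_t$.

**Alternating sets.** For $a\in\mathbb Z_n$, let $X_a=\{a,a+2,\dots,a+2(n_1-1)\}$. A cyclic interval of size $z$ contains at most $(z+1)/2$ elements of $X_a$. Applying this to its complement shows that it contains at least $z/2-1$. Hence
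$$\Big|\sum_{p\in X_a}w^p_t-\frac{n_1}nz_t\Big|\le1. \tag{10}$$

Any two of these sets differ by disjoint transpositions of adjacent positions, each exchanging a member with a nonmember. For even $n$ this is clear, since the sets are the two parity classes. For odd $n$ and $0\le m\le n_1$, the set $X_{a+2m}$ arises from $X_a$ by moving $a,a+2,\dots,a+2(m-1)$ one step down. Any two indices are related in this way in one order or the other. Fix one such collection of transpositions for each unordered pair of indices.

**The split.** Divide the horizon into intervals $I_1,I_2,\dots$, where $I_r$ ends with the $r$th closed block of level $j$, followed by a final remainder. Each of these intervals has at most $g_jM$ periods.

Given $a_0,a_1,\dots$, the first subfamily starts on the positions $X_{a_0}$ and the second starts on the other positions. In the last block of $I_r$, the first subfamily moves from $X_{a_{r-1}}$ to $X_{a_r}$. Each transposition is carried out at the cut that Lemma 2 provides for its two schedules.

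These cuts preserve the lockout, the total load, and the cyclic order within each subfamily. Both subfamilies have at most $2^{j-1}$ members, so both are admissible.

**Choice of the sets.** Let $h_r(a,a')$ be the sum over $I_r$ of the first subfamily's load minus $n_1z_t/n$, when it moves from $X_a$ to $X_{a'}$. At most two transposed pairs disagree in any period. By (10), $|h_r|\le H:=(g_j+2)M$. The same bound holds for partial sums within $I_r$ or within the remainder.

The two directions of a move use the same cuts, so
$$h_r(a,a')+h_r(a',a)=h_r(a,a)+h_r(a',a').$$
Each position lies in $X_a$ for exactly $n_1$ values of $a$, so $\sum_ah_r(a,a)=0$. It follows that $\phi_r(a)=\frac1n\sum_{a'}h_r(a,a')$ has mean zero over $a$. Set $\phi_r=0$ beyond the last interval $I_r$.

Given $a_{r-1}$, the quantity
$$h_r(a_{r-1},a')+\phi_{r+1}(a')-\phi_r(a_{r-1})$$
has mean zero over $a'$ and absolute value at most $3H$. Choose $a_r$ to make it nonpositive if the sum of the previously chosen quantities is nonnegative, and nonnegative otherwise. These sums then stay in $[-3H,3H]$.

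Telescoping bounds the partial sums of $h_r(a_{r-1},a_r)$ by $5H$. The cumulative deviation is therefore at most $6H$ in every period. The second subfamily has the opposite deviation.

**Conclusion.** Each subfamily has at least $2^{j-2}$ members. Its average cumulative run time thus differs from its parent's by at most $24\cdot2^{-j}(g_j+2)M$. Split recursively down to single schedules. Levels strictly decrease along each branch, so (7) gives $E_i\le24(6+2)M=192M$.

The families that cut in a given block lie on disjoint branches, so their loads sum to at most $k_t$. By Lemma 2, block $b$ adds at most
$$\frac2\tau\sum_{t\in W_b}k_t\le\frac{24}M\sum_{t\in b}k_t$$
switches. Summing over the blocks completes the proof. ∎

## Appendix C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $\tau_i=(73a)^i$ for $i=1,\dots,N$, and let $T=(73a)^{N+1}$. The bound $E_i\le6a\tau_i$ limits every run of unit $i$ to $24a\tau_i$ periods. Any interval of $73a\tau_i$ periods therefore meets at least four runs, so it contains an interior ON run. That run has length at least $\tau_i$.

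Applying this for $i=N,N-1,\dots,1$ gives nested ON runs, and hence a period in which all units are ON. Thus $\Delta\ge N/2$, while $M=6(73a)^N$. ∎

*Proof of Proposition 2.* (i) At the start of each block of $M$ periods, sort the units by increasing cumulative run time. During the block, run the first $k_t$ units of this list.

Suppose that the cumulative run times differ by at most $M$ at the start of a block. Their increments up to any period of the block lie in $[0,M]$ and are oppositely ordered. The differences therefore remain at most $M$, which gives $E_i\le M$.

Within a block, the rule makes exactly $|k_t-k_{t-1}|$ switches at $t$. Re-sorting at $t$ adds at most $2k_{t-1}$. The value $k_{t-1}$ is at most the average of $k$ over the preceding block plus the variation of $k$ within that block. Summing gives the bound.

(ii) On the constant target $k\equiv1$, the rule must turn some unit OFF at a period $t\le2E+1$. Now consider the target that equals $1$ through period $t$ and $2$ afterwards. It satisfies (3) for every $L$, and the rule acts identically through period $t$. That unit must then have an interior OFF run of length one, which violates its lockout. ∎
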